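# Finding a good partition to test copositivity with semidefinite bounds is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Sponsel, Bundfuss and Dür certifies copositivity by splitting the standard simplex until every piece passes a test. We study the choice of the partition for their strongest test, membership in $\mathcal S^++\mathcal N$. For some $c>0$, we prove that it is NP-hard to distinguish two kinds of strictly copositive integer matrices of order $n$. For the first kind, suitable edges and splitting points finish the algorithm within $n$ iterations. For the second kind, every cover of the simplex by convex sets that pass the test has at least $2^{n^c}$ members. Hence, unless P = NP, no method produces such a certificate in time polynomial in the input size and the best possible number of iterations, even if it may use convex pieces of any shape.

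**Keywords** Copositive matrices · Simplicial partition · Spatial branch-and-bound · Semidefinite programming · Automatability

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 68Q17

## 1 Introduction

A symmetric matrix $A$ is called copositive if its quadratic form is nonnegative on the standard simplex

$$\Delta^S=\{x\in\mathbb R^n_+ : e^Tx=1\},$$

and strictly copositive if the form is positive there. Here $e$ is the all-ones vector, and we write $E=ee^T$. Recognizing copositive matrices is co-NP-complete [17]. The problem is basic to global optimization, since $y$ is a lower bound for $x^TQx$ on $\Delta^S$ exactly when $Q-yE$ is copositive.

Bundfuss and Dür [6] test copositivity by dividing $\Delta^S$ into simplices. Sponsel, Bundfuss and Dür [18] generalized the method: a simplex with vertex matrix $V$ is discarded when $V^TAV$ lies in a chosen cone $\mathcal M$ of copositive matrices. Their strongest choice is $\mathcal S^++\mathcal N$, the cone of sums of a positive semidefinite and a nonnegative matrix. Later work concerns cheaper cones [20], conditions under which the pieces shrink [8], and extensions to polynomials [1].

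The experiments in [18] show that the refinement strategy matters a great deal. None of the strategies tried was best on all instances, and the natural rule for $\mathcal S^++\mathcal N$ performed poorly. This leaves a basic question about the method. Long runs are to be expected on some inputs, but *when a short run exists, can one find a reasonably short one?*

For $\mathcal M=\mathcal S^++\mathcal N$ we show that the answer is no, unless P = NP. It is NP-hard to tell whether $n$ iterations suffice or $2^{n^c}$ pieces are needed (Theorem 2.2). The short runs only split edges, though not necessarily at their midpoints. The lower bound allows arbitrary convex pieces, which may overlap. The result therefore also applies to spatial branch-and-bound with general hyperplane disjunctions and the usual semidefinite bound with products of constraints [3].

In proof complexity this kind of question is known as automatability. Atserias and Müller [4] proved that automating resolution is NP-hard, and Göös, Koroth, Mertz and Pitassi [13] did so for cutting planes. Our theorem has the same form as theirs, but a different proof. For tree-like resolution, which branches on single binary variables, proofs can be found in time quasi-polynomial in the optimal size [5], and polynomial time was excluded under a stronger assumption [2]. Gläser and Pfetsch [11] study the search for small trees with variable branching in integer programming. Lower bounds for trees with general integer disjunctions appear in [7,12]. We are not aware of an earlier hardness result for choosing a simplicial partition or a convex cover.

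Section 2 states the result. Section 3 turns a subset sum instance into a system of vector inequalities, which either has a one-dimensional solution or has only solutions of large dimension. Section 4 builds a matrix from this system and converts a one-dimensional solution into a short run. Section 5 shows that a convex piece of large measure yields an approximate solution, and deduces the lower bound.

## 2 Certifying copositivity

### 2.1 Idea and notation

We identify quadratic forms with symmetric matrices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

Algorithm 1 of [18] keeps a list of simplices, initially $\{\Delta^S\}$. On a copositive input, an iteration removes one simplex $\Delta$ from the list and tests whether $V_\Delta^TAV_\Delta\in\mathcal S^++\mathcal N$. If the test fails, it splits $\Delta$ at a point of one of its edges and adds both parts to the list. The run ends when the list is empty. Let $\operatorname{bis}(A)$ be the least number of iterations over all choices of edges and splitting points.

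The test extends to sets other than simplices.

**Definition 2.1** A nonempty closed convex set $K\subseteq\Delta^S$ is *certified* for $A$ if $V^TAV\in\mathcal S^++\mathcal N$ whenever the columns of $V$ are finitely many points of $K$. The least number of certified sets covering $\Delta^S$ is denoted by $\operatorname{cov}(A)$.

Membership in $\mathcal S^++\mathcal N$ is preserved by $B\mapsto U^TBU$ for entrywise nonnegative $U$. Thus points may be rescaled by nonnegative factors, and for a polytope it suffices to test the vertices. In particular,

$$\operatorname{cov}(A+E)\le\operatorname{cov}(A)\le\operatorname{bis}(A)\le\operatorname{bis}(A-E).\tag{1}$$

A set $K$ is also certified if $x^TAx$ is a positive semidefinite form plus a sum of products of two linear forms that are nonnegative on $K$. So Definition 2.1 includes the certificates given by the semidefinite bound with products of constraints.

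### 2.2 The main result

The subset sum problem asks, for positive integers $a_0,a_1,\dots,a_m$, whether some of $a_1,\dots,a_m$ add up to $a_0$. It is NP-complete [14].

**Theorem 2.2** *There are a constant $c>0$ and a polynomial-time algorithm that maps each subset sum instance to a symmetric integer matrix $A$ with the following properties, where $n$ is the order of $A$. The entries of $A$ have absolute value at most $n$, the matrix $A-E$ is copositive, and*

1. *if the instance is solvable, then $\operatorname{bis}(A-E)\le n$;*
2. *if it is not solvable, then $\operatorname{cov}(A+E)\ge 2^{n^c}$.*

All these matrices $A$ are strictly copositive. By (1), it is NP-hard to approximate $\operatorname{bis}(A)$ or $\operatorname{cov}(A)$ within a factor smaller than $2^{n^c}/n$. The shifts $\pm E$ show that the difficulty persists when the tests are allowed a tolerance.

**Corollary 2.3** *Unless P = NP, no algorithm takes a strictly copositive integer matrix $A$ and lists a cover of $\Delta^S$ by sets certified for $A$, in time polynomial in the size of $A$ and in $\operatorname{bis}(A)$. The same holds if the sets need only be certified for $A+E$.*

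*Proof* Run such an algorithm on the matrix from Theorem 2.2. For a solvable instance it stops within a fixed polynomial in $n$. For an unsolvable instance it has to list at least $2^{n^c}$ sets. Interrupting it at the polynomial bound therefore decides subset sum for all large $n$. In our construction $n$ is at least the length of the instance, so only finitely many instances remain. □

The proof of Theorem 2.2 is completed in Sect. 5.3.

## 3 Vector inequalities for the subset sum problem

### 3.1 The system

Fix an instance. Let $r$ be the larger of its encoding length and a sufficiently large absolute constant. Then $m\le r$ and $a_0+\dots+a_m<2^r$. Put

$$R=128r^3,\qquad J=16R^3,\qquad \ell=r+3,$$

and let $\mathcal Q$ consist of the first $J$ primes. We record partial sums by their residues modulo these primes, following the fingerprinting idea of Karp and Rabin [15].

Let $\mathbb R^D$ have an orthonormal basis $\mathcal U$ consisting of $u_0,u_1,\dots,u_r$, a spare vector $u_*$, and vectors

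$$u_{i,q,s,b}\qquad(1\le i\le m,\ q\in\mathcal Q,\ s\in\mathbb Z/q\mathbb Z,\ b\in\{0,1\}).$$

The last of these represents the statement that the sum before step $i$ is $s$ modulo $q$, and that $ba_i$ is added in step $i$. Let $\sigma=u_0-u_1-\dots-u_r$. Writing $[\cdot]$ for the indicator of a condition, define

$$
\operatorname{in}_{i,q}(s)=\begin{cases}[s\equiv0]\,\sigma,&i=0,\\ u_{i,q,s,0}+u_{i,q,s-a_i,1},&1\le i\le m,\end{cases}
$$

$$
\operatorname{out}_{i,q}(s)=\begin{cases}u_{i+1,q,s,0}+u_{i+1,q,s,1},&0\le i<m,\\ [s\equiv a_0]\,\sigma,&i=m.\end{cases}
$$

Let $\mathcal E$ consist of the following unordered pairs of vectors:

- (E1) $(\alpha,\alpha)$ with $\alpha=\operatorname{in}_{i,q}(s)-\operatorname{out}_{i,q}(s)$, for all $i,q,s$;
- (E2) $(u_{i,q,s,b},u_{i,q',s',b'})$, whenever $b\ne b'$, and also whenever $q=q'$ and $s\ne s'$;
- (E3) $(u_j,u_k)$ and $(u_j-u_k,u_j+u_k)$, for $1\le j<k\le r$.

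Let $\mathcal A$ consist of the basis vectors, the vectors occurring in $\mathcal E$, the vector $4\ell u_*$, and the negatives of all these. Apart from $\pm4\ell u_*$, every $\alpha\in\mathcal A$ has $\|\alpha\|_1\le\ell$. Both $D$ and $|\mathcal A|$ are bounded by polynomials in $r$. For $\alpha,\beta\in\mathcal A$ put

$$
\lambda(\alpha,\beta)=\begin{cases}1&\text{if }\alpha=\beta=u_0,\\ 0&\text{if }(\pm\alpha,\pm\beta)\in\mathcal E\text{ for some choice of signs},\\ -\|\alpha\|_1\|\beta\|_1&\text{otherwise.}\end{cases}
$$

An *$\varepsilon$-solution* is a linear map $Y$ from $\mathbb R^D$ to a Euclidean space such that

$$\langle Y\alpha,Y\beta\rangle\ge\lambda(\alpha,\beta)-\varepsilon\qquad\text{for all }\alpha,\beta\in\mathcal A.\tag{2}$$

For $\varepsilon=0$ we call $Y$ a *solution*. This means precisely that $|Yu_0|=1$, that $|Yu|\le1$ for all $u\in\mathcal U$, and that $Y\alpha\perp Y\beta$ for all $(\alpha,\beta)\in\mathcal E$. As $u_*$ does not occur in $\mathcal E$, its image can be any vector of norm at most 1.

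**Lemma 3.1** *There is always a solution with $Yu_*=0$. If the instance is solvable, there is such a solution with values in $\mathbb R$.*

*Proof* For the first claim, map $u_1,\dots,u_r$ to orthogonal vectors of norm $r^{-1/2}$, map $u_0$ to their sum, and map the other basis vectors to zero. Then $Y\sigma=0$, and all conditions hold.

For the second, let $\sum_{i=1}^m b_ia_i=a_0$ with $b_i\in\{0,1\}$, and put $S_i=\sum_{1\le j\le i}b_ja_j$. Map $u_0$ and all $u_{i,q,S_{i-1},b_i}$ to 1, and the other basis vectors to 0. Both $\operatorname{in}_{i,q}(s)$ and $\operatorname{out}_{i,q}(s)$ are mapped to $[s\equiv S_i]$, which gives (E1). The remaining conditions are immediate. □

### 3.2 Unsolvable instances force large dimension

Finding Gram representations of a fixed dimension is NP-hard [9]. We need a version with a large gap that also tolerates small errors.

**Lemma 3.2** *Let $\eta=r^{-C_0}$ for a sufficiently large absolute constant $C_0$, and let $\varepsilon=\eta/r$. If the instance is not solvable, then for every $\varepsilon$-solution $Y$ there is a set $\mathcal U'\subseteq\mathcal U\setminus\{u_*\}$ of size $r$ such that*

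$$|Y\xi|^2\ge\eta|\xi|^2\qquad\text{for all }\xi\in\operatorname{span}\mathcal U'.$$

*Proof* Suppose there is no such set. Regard $u_1,\dots,u_r$ as one group, and for each $(i,q)$ regard the $2q$ vectors $u_{i,q,s,b}$ as a group. The images of distinct members of a group have inner product at most $\varepsilon$ in absolute value. If $r$ members had $|Yu|^2\ge2\eta$, their Gram matrix would have least eigenvalue at least $2\eta-r\varepsilon=\eta$. So each group has fewer than $r$ such members.

By (E3), the numbers $|Yu_1|^2,\dots,|Yu_r|^2$ differ by at most $\varepsilon$, so all are at most $3\eta$. Since $|Yu_0|^2$ is within $\varepsilon$ of 1, we get $\frac12\le|Y\sigma|^2\le2$. All basis vectors satisfy $|Yu|\le2$. For the other groups this gives

$$\sum_{s,b}|Yu_{i,q,s,b}|\le2r+2q\sqrt{2\eta}\le3r.\tag{3}$$

For an integer $S$, define

$$y_i(S,b)=\frac1J\sum_{q\in\mathcal Q}Yu_{i,q,S,b},\qquad f_i(S)=\Big|\frac1J\sum_{q\in\mathcal Q}Y\operatorname{in}_{i,q}(S)\Big|^2.$$

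The images of the vectors in (E1) have norm at most $\sqrt\varepsilon$. Together with (E2), this yields

$$
\begin{aligned}
f_{i-1}(S)&=|y_i(S,0)|^2+|y_i(S,1)|^2+O(\sqrt\varepsilon),\\
f_i(S)&=|y_i(S,0)|^2+|y_i(S-a_i,1)|^2+O(\varepsilon),
\end{aligned}\tag{4}
$$

with absolute implied constants.

We construct sets $L_i$ of at most $R$ subset sums of $a_1,\dots,a_i$ on which $f_i$ has large total value. Start with $L_0=\{0\}$, where $f_0(0)=|Y\sigma|^2\ge\frac12$. Given $L_{i-1}$, let $L'=L_{i-1}+\{0,a_i\}$. By (4),

$$\sum_{S\in L'}f_i(S)\ge\sum_{S\in L_{i-1}}f_{i-1}(S)-O(R\sqrt\varepsilon).$$

A nonzero difference of two elements of $L'$ has fewer than $r$ prime factors. Hence the elements of $L'$ have distinct residues modulo all but at most $2R^2r$ primes. When the residues are distinct, (3) gives $\sum_{S\in L'}|Y\operatorname{in}_{i,q}(S)|\le3r$. For any other prime this sum is at most $8R$. Therefore

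$$\sum_{S\in L'}\sqrt{f_i(S)}\le3r+\frac{16R^3r}{J}=4r.$$

Let $L_i$ consist of the $R$ elements of $L'$ with the largest values of $f_i$, or all elements if there are fewer. Each discarded element has $\sqrt{f_i(S)}\le4r/R$, so the discarded values sum to at most $16r^2/R$. After $m\le r$ steps,

$$\sum_{S\in L_m}f_m(S)\ge\frac12-\frac18-O(rR\sqrt\varepsilon)\ge\frac14.$$

However, $a_0\notin L_m$. Each $S\in L_m$ is thus congruent to $a_0$ modulo fewer than $r$ primes. By (E1) for $i=m$,

$$\sum_{S\in L_m}f_m(S)\le2R(r/J)^2+O(R\sqrt\varepsilon)<\frac14,$$

a contradiction. □

## 4 How to choose the partition for a solvable instance

### 4.1 The matrix

Take two copies of $\mathcal A$, called the plus side and the minus side, and list their members as $\alpha_1,\dots,\alpha_d$, where $d=2|\mathcal A|$. For $x\in\mathbb R^d$ put $\xi=\sum_jx_j\alpha_j$. Let $\xi^+$ and $\xi^-$ be the contributions of the two sides, and let $\xi_*$ be the $u_*$-coordinate of $\xi$.

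Let $t$ and $1/h\ge2$ be positive integers, to be chosen in Sect. 5.2, and put $\delta=2h^2$. Define symmetric $d\times d$ matrices $F$ and $G$ by

$$x^TFx=\delta(e^Tx)^2-D|\xi|^2+(\xi_*-2\ell\,e^Tx)^2,$$

$$G_{jk}=D\,\alpha_j^T\alpha_k-[\,j,k\text{ on opposite sides}\,]\,\lambda(\alpha_j,\alpha_k).$$

For $g=(g^1,\dots,g^t)\in(\mathbb R^d)^t$, set

$$g^TA_0g=x^TFx+t\sum_{i=1}^t(g^i)^TGg^i,\qquad\text{where }x=\sum_{i=1}^tg^i.\tag{5}$$

Through $x$, the vector $\xi$ is a linear function of $g$.

**Lemma 4.1** *Let $Y$ be a solution with $Yu_*=0$, and let $y$ be a vector in its target space with $|y|\le2\ell$. Then the form*

$$g^TA_0g-\delta(e^Tg)^2+|Y\xi-(e^Tg)y|^2$$

*belongs to $\mathcal S^++\mathcal N$. Moreover, $A_0$ is copositive for every instance.*

*Proof* Change the image of $u_*$ to $-y/(2\ell)$, and call the resulting solution $Y'$. The matrix $W=Y'^TY'$ has trace at most $D$, so $0\preceq W\preceq DI$. Define $P$ by

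$$x^TPx=D|\xi|^2-2\langle Y'\xi^+,Y'\xi^-\rangle=D|\xi|^2-\tfrac12|Y'\xi|^2+\tfrac12|Y'(\xi^+-\xi^-)|^2.$$

The first expression and (2) give $P\le G$ entrywise. The second gives $P\succeq0$. Consequently the form $t\sum_i(g^i)^TPg^i-x^TPx$ is positive semidefinite, and $g^TA_0g-x^T(F+P)x$ belongs to $\mathcal S^++\mathcal N$.

Next,

$$Y'\xi=\big(Y\xi-(e^Tx)y\big)-(\xi_*-2\ell\,e^Tx)\frac{y}{2\ell}.$$

Hence $\frac12|Y'\xi|^2\le|Y\xi-(e^Tx)y|^2+(\xi_*-2\ell\,e^Tx)^2$. It follows that

$$x^T(F+P)x\ge\delta(e^Tx)^2-|Y\xi-(e^Tx)y|^2$$

for all real $x$, which proves the first claim.

For the second, take $Y$ from Lemma 3.1 and let $g$ lie in the standard simplex. Since $|Y\alpha_j|\le\ell$ for all $j$, we may choose $y=Y\xi$. This gives $g^TA_0g\ge\delta$. □

### 4.2 A sweep by edge splits

If $Y$ is real-valued, Lemma 4.1 allows us to certify thin slabs on which $Y\xi$ is almost constant. One extra variable $z$ lets the algorithm imitate these slabs with simplices. Let $M\ge2$ be the least integer that bounds the absolute values of the entries of $A_0$. Define $A_1$ as the matrix of the form

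$$g^TA_0g+M\rho(g,z)^2,\qquad\rho(g,z)=3\ell(z-e^Tg).\tag{6}$$

By Lemma 4.1, $A_1$ is copositive.

**Proposition 4.2** *If the instance is solvable, then $\operatorname{bis}(A_1)\le12\ell td/h+1$.*

*Proof* Take the real-valued solution from Lemma 3.1 and write $Y\xi=\sum_{\nu=1}^{td}w_\nu g_\nu$. Then $|w_\nu|\le\ell$.

We maintain a simplex whose vertices, up to positive scaling, are $e_z$ and $v_\nu=e_\nu+\tau_\nu e_z$ for $1\le\nu\le td$. Initially $\tau_\nu=0$, so $\rho(v_\nu)=-3\ell$. To increase $\tau_\nu$, split the edge from $v_\nu$ to $e_z$ at the desired new vertex. We keep the part containing $e_z$. The part cut off has as its vertices the old and the new $v_\nu$, together with all other $v_{\nu'}$.

The sweep has stages $\kappa=4\ell-h,\,4\ell-2h,\dots,-2\ell$. In stage $\kappa$ we move the vertices one at a time until

$$\rho(v_\nu)=\max\{-3\ell,\;w_\nu-\kappa\}\qquad\text{for all }\nu.$$

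We claim that every part cut off is certified. Its test matrix is $B+M\rho\rho^T$. Here $B$ is $A_0$ with one row and column repeated, and $\rho$ now denotes the vector of values of $\rho$ at the vertices.

*Case 1: $\kappa\ge2\ell$.* All entries of $\rho$ are at most $-\ell$, so $B+M\rho\rho^T$ is nonnegative.

*Case 2: $\kappa<2\ell$.* Then $\kappa+h\le2\ell$, and each entry of $\rho$ lies between the corresponding numbers $w_\nu-\kappa-h$ and $w_\nu-\kappa$. Write $\rho=\omega+f$, where $\omega$ has entries $w_\nu-\kappa$ and $f$ has entries in $[-h,0]$. Lemma 4.1 with $y=\kappa$ gives $B-\delta E+\omega\omega^T\in\mathcal S^++\mathcal N$. The remainder of the test matrix is

$$M\rho\rho^T-\omega\omega^T+\delta E=(M-2)\rho\rho^T+(\rho+f)(\rho+f)^T+2(h^2E-ff^T),$$

which also lies in $\mathcal S^++\mathcal N$.

After the last stage, $\rho\ge\ell$ at all vertices of the remaining simplex, including $e_z$. Its test matrix is therefore nonnegative. There are at most $6\ell td/h$ splits, and each adds two iterations. □

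## 5 Lower bounds for convex covers

### 5.1 Certified sets of large measure

The next theorem holds for any matrix of the form (5), with arbitrary symmetric $F$ and $G$. It shows that when $t$ is large, a certified set of large measure yields a Gram matrix that nearly plays the role of $P$ in Lemma 4.1.

Fix $T\ge1$ and $0<\gamma\le1$, and put $p=\gamma^2/(2T^2)$. Consider probability vectors $x\in\mathbb R^d$ with all $x_j\ge\gamma$. Let $\mu_x$ be the distribution on $\Omega=\{0,e_1,\dots,e_d\}^t$ with independent blocks, where

$$\Pr(g^i=e_j)=px_j,\qquad\Pr(g^i=0)=1-p.$$

For a subset $K$ of the standard simplex, call such an $x$ *heavy* for $K$ if the cone $\mathbb R_+K$ has $\mu_x$-measure at least $\exp(-r)$.

We use Talagrand's inequality [19, Theorem 4.1.1] in the following form. Let $\mu$ be a product probability measure and $B$ a set of positive measure. Let $\operatorname{d}(g,B)$ be the least Euclidean norm in the convex hull of the vectors $([g^i\ne g'^i])_i$ with $g'\in B$. Then

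$$\mathbb E\exp\big(\operatorname{d}(g,B)^2/4\big)\le1/\mu(B).\tag{7}$$

**Theorem 5.1** *Let $\Gamma=\|F\|+\|G\|$ and $t\ge32rT^6/\gamma^4$. If $K$ is certified for the matrix (5), then there are vectors $v_{x,j}$ in a Euclidean space, for heavy $x$ and $1\le j\le d$, such that for all heavy $x,x'$ and all $j,k$,*

$$\langle v_{x,j},v_{x',k}\rangle\le G_{jk}+16\Gamma/T,\tag{8}$$

$$x^TFx+\Big|\sum_jx_jv_{x,j}\Big|^2\ge-16\Gamma/T.\tag{9}$$

*Proof* Let $\pi$ be the Euclidean projection onto the closed convex cone $\mathbb R_+K$. Then $|\pi(g)|\le|g|$. Two values of a block are at distance at most $\sqrt2$, so $|\pi(g)-g|\le\sqrt2\operatorname{d}(g,\Omega\cap\mathbb R_+K)$. For heavy $x$, (7) and Jensen's inequality give

$$\mathbb E_x|\pi(g)-g|^2\le8r.\tag{10}$$

Apply Definition 2.1 to the finitely many points $\pi(g)$, $g\in\Omega$. A Gram representation of the positive semidefinite part gives vectors $\varphi(g)$ with

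$$\langle\varphi(g),\varphi(g')\rangle\le\frac{\pi(g)^TA_0\pi(g')}{(pt)^2}\qquad(g,g'\in\Omega).\tag{11}$$

Since $\|A_0\|\le t\Gamma$ and $\mathbb E_x|g|^2=pt$, we have $\mathbb E_x|\varphi|^2\le\Gamma/p$.

We will average (11) over correlated pairs. On a single block define

$$\chi_{x,j}(b)=\frac{[b=e_j]}{x_j}-\frac{p\,[b=0]}{1-p}.$$

Under the block distribution belonging to $x$,

$$\mathbb E\chi_{x,j}=0,\qquad\mathbb E\chi_{x,j}^2\le2p/\gamma,\qquad\mathbb E[\chi_{x,j}(b)\,b]=pe_j.$$

Put

$$m_x=\mathbb E_x\varphi(g),\qquad v_{x,j}=\Big(\mathbb E_x\big[\chi_{x,j}(g^i)\varphi(g)\big]\Big)_{i=1}^t.$$

Let $x,x'$ be heavy. Let $Z$ be $0$, or $Te_je_k^T$, or, if $x=x'$, the matrix $-xx^T$. In each case $\|Z\|_1\le T$, and

$$\psi(b,b')=\sum_{j,k}Z_{jk}\chi_{x,j}(b)\chi_{x',k}(b')\ge-1.$$

Indeed, in the second case $\psi\ge-2pT/\gamma$, and in the third $|\sum_jx_j\chi_{x,j}|\le1$. Hence

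$$\prod_{i=1}^t\big(1+\psi(g^i,g'^i)\big)\tag{12}$$

is a probability density with respect to $\mu_x\otimes\mu_{x'}$, and its marginals are $\mu_x$ and $\mu_{x'}$. Write $\mathbb E$ for expectation under this distribution.

*The left side of (11).* Expand the product (12). The constant term contributes $\langle m_x,m_{x'}\rangle$. The terms with one factor $\psi$ contribute $\sum_{j,k}Z_{jk}\langle v_{x,j},v_{x',k}\rangle$.

The other terms are handled by a standard estimate for correlated product spaces, see [16]. As an operator between the $L^2$ spaces of the two blocks, $\psi$ has norm at most $\varrho=2p\|Z\|_1/\gamma\le1$. Under each marginal, take the orthogonal decomposition of $\varphi$ into components indexed by $I\subseteq\{1,\dots,t\}$, where component $I$ depends only on the blocks in $I$ and has mean zero in each of them [10]. The term $\prod_{i\in I}\psi(g^i,g'^i)$ pairs only the two components with index $I$, and has norm at most $\varrho^{|I|}$. By the Cauchy–Schwarz inequality, the total contribution of all $|I|\ge2$ has absolute value at most

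$$\varrho^2\,\Gamma/p=2\Gamma\|Z\|_1^2/T^2.$$

*The right side of (11).* We have $\mathbb E\,g^i(g'^i)^T=p^2(xx'^T+Z)$, while pairs of blocks with different indices have expectation $p^2xx'^T$. Thus

$$\frac{\mathbb E\,g^TA_0g'}{(pt)^2}=x^T(F+G)x'+\langle G,Z\rangle+\frac{\langle F,Z\rangle}{t},$$

and the last term is at most $\Gamma/T$. To account for $\pi$, note that

$$\mathbb E[g'^i\mid g]=px'+p\sum_{j,k}Z_{jk}\chi_{x,j}(g^i)e_k$$

has $L^2$ norm at most $p+pT\sqrt{2p/\gamma}\le2p$. So $\mathbb E[g'\mid g]$ has $L^2$ norm at most $2p\sqrt t$, and likewise $\mathbb E[g\mid g']$. Write $\pi(g)=g+(\pi(g)-g)$, do the same for $g'$, and condition on $g$ or $g'$ in the two mixed terms. By (10),

$$\frac{\big|\mathbb E\,\pi(g)^TA_0\pi(g')-\mathbb E\,g^TA_0g'\big|}{(pt)^2}\le\frac{t\Gamma\big(4p\sqrt{8rt}+8r\big)}{(pt)^2}\le\frac{5\Gamma}T,$$

because $8r/(p^2t)\le T^{-2}$.

Combining the two sides gives

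$$\langle m_x,m_{x'}\rangle+\sum_{j,k}Z_{jk}\big(\langle v_{x,j},v_{x',k}\rangle-G_{jk}\big)\le x^T(F+G)x'+\frac{6\Gamma}T+\frac{2\Gamma\|Z\|_1^2}{T^2}.\tag{13}$$

Taking $Z=0$ and $x=x'$ shows $|m_x|^2\le7\Gamma$. Taking $Z=Te_je_k^T$ then gives

$$T\big(\langle v_{x,j},v_{x',k}\rangle-G_{jk}\big)\le7\Gamma+\Gamma+6\Gamma+2\Gamma,$$

which is (8). Finally, for $x=x'$ and $Z=-xx^T$ the terms $x^TGx$ cancel, and (9) follows from $|m_x|^2\ge0$. □

### 5.2 Unsolvable instances need many pieces

We return to the matrices of Sect. 4.1.

**Proposition 5.2** *There are absolute positive integers $C_1,C_2$ such that, with $h=r^{-C_1}$ and $t=r^{C_2}$, every unsolvable instance satisfies $\operatorname{cov}(A_0+\delta E)\ge2^r$.*

*Proof* Choose $C_1$ so that $\delta<\eta/(80D^2)$, with $\eta$ from Lemma 3.2. The matrix $A_0+\delta E$ has the form (5), with $F+\delta E$ in place of $F$. We apply Theorem 5.1 to it with $\gamma=1/(4d)$. Note that $\Gamma$ is bounded by a polynomial in $r$ that does not depend on $h$ or $t$.

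In this proof, $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive error $r^CT^{-1/2}$, where $C$ is an absolute constant. We take $T$ to be a fixed power of $r$, so large that these errors are below both $\eta/r$ and $\delta$. We then choose $C_2$ so that $t$ satisfies the hypothesis of Theorem 5.1.

For each sign vector $\theta\in\{\pm1\}^{\mathcal U\setminus\{u_*\}}$, define a probability vector $x(\theta)$ by adding up the following weights on each of the two sides:

- $1/(4d)$ on every member of $\mathcal A$;
- $1/4$ on $4\ell u_*$;
- $1/(8(D-1))$ on $\theta_uu$, for every $u\in\mathcal U\setminus\{u_*\}$.

Since $\mathcal A=-\mathcal A$, the associated vector is

$$\xi(\theta)=2\ell u_*+\frac1{4(D-1)}\sum_{u\ne u_*}\theta_uu,\qquad\xi^+=\xi^-=\tfrac12\xi(\theta).\tag{14}$$

Let $K$ be certified. We claim that $x(\theta)$ is heavy for $K$ for at most a fraction $2^{-r}$ of all $\theta$. We may assume that some $x^\circ$ is heavy.

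*The vectors $v_{x,j}$ hardly depend on $x$.* Define linear maps $U^+$ and $U^-$ on $\mathbb R^D$ by $U^\pm u=v_{x^\circ,j}$, where $j$ is the index of the basis vector $u$ on side $\pm$.

Suppose that the indices $j_1,j_2,\dots$ lie on one side, and that $\sum_\nu c_\nu\alpha_{j_\nu}=0$ with $c_\nu\ge0$. On one side we have $G_{jk}=D\alpha_j^T\alpha_k$. Hence, for any heavy $x^1,x^2,\dots$, inequality (8) gives

$$\Big|\sum_\nu c_\nu v_{x^\nu,j_\nu}\Big|^2\le\frac{16\Gamma}{T}\Big(\sum_\nu c_\nu\Big)^2.$$

Apply this first to $u+(-u)=0$, using $x^\circ$ for both terms. Then apply it to the relation that cancels $\alpha_j$ by signed basis vectors, using $x$ for $\alpha_j$ and $x^\circ$ for the other terms. We obtain

$$v_{x,j}\approx U^\pm\alpha_j\qquad\text{for all heavy }x\text{ and all }j\text{ on side }\pm.\tag{15}$$

*They give an approximate solution.* By (8), the norms of all these vectors are polynomially bounded in $r$. Thus (8) and (15) imply, for $\alpha,\beta\in\mathcal A$,

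$$\langle U^\pm\alpha,U^\pm\beta\rangle\approx D\alpha^T\beta,\qquad\langle U^+\alpha,U^-\beta\rangle\lesssim D\alpha^T\beta-\lambda(\alpha,\beta).\tag{16}$$

In the first relation the two signs agree, and the lower bound follows by replacing $\beta$ with $-\beta$. Put $Y=(U^+-U^-)/\sqrt2$. Since $\lambda$ is symmetric, (16) gives $\langle Y\alpha,Y\beta\rangle\gtrsim\lambda(\alpha,\beta)$. So $Y$ is an $(\eta/r)$-solution. Let $\mathcal U'$ be the set supplied by Lemma 3.2.

*Few sign vectors are heavy.* Let $x=x(\theta)$ be heavy and write $\xi=\xi(\theta)$. By (14)–(16) and the parallelogram law,

$$\Big|\sum_jx_jv_{x,j}\Big|^2\approx\tfrac14|U^+\xi+U^-\xi|^2\approx D|\xi|^2-\tfrac12|Y\xi|^2.$$

Also $x^T(F+\delta E)x=2\delta-D|\xi|^2$. Inequality (9) now gives $|Y\xi|^2\lesssim4\delta$, and hence $|Y\xi|^2\le5\delta$.

Suppose that $x(\theta)$ and $x(\theta')$ are both heavy, where $\theta\ne\theta'$ agree outside $\mathcal U'$. Then $\xi(\theta)-\xi(\theta')$ lies in the span of $\mathcal U'$ and has norm at least $1/(2D)$. Therefore

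$$\frac\eta{4D^2}\le|Y\xi(\theta)-Y\xi(\theta')|^2\le20\delta,$$

contrary to the choice of $\delta$. So each choice of the signs outside $\mathcal U'$ has at most one heavy completion among its $2^r$ completions. This proves the claim.

If fewer than $2^r$ certified sets covered the simplex, their cones would cover $\Omega$. For every $\theta$, one of these cones would have $\mu_{x(\theta)}$-measure above $2^{-r}\ge\exp(-r)$. Every $x(\theta)$ would then be heavy for one of the sets, contradicting the claim. □

### 5.3 The reduction

*Proof (of Theorem 2.2)* Choose $h$ and $t$ as in Proposition 5.2, and form $A_1$ as in (6). Put

$$A=\frac8\delta\,(A_1\oplus0)+E,$$

where the zero block brings the order up to $n=r^{C_3}$. Since $8/\delta=4/h^2$ is an integer, $A$ is an integer matrix. Choose the absolute integer $C_3$ so large that $n$ exceeds the order of $A_1$, the absolute values of all entries of $A$, and the bound in Proposition 4.2. The construction takes polynomial time, and $A-E$ is copositive because $A_1$ is.

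If the instance is solvable, perform the splits of Proposition 4.2. The additional unit vertices only add zero rows and columns to the test matrices. Hence $\operatorname{bis}(A-E)\le n$.

Otherwise, consider the affine map $\iota(g)=\frac12(g,1,0)$ from the standard simplex in $\mathbb R^{td}$ to $\Delta^S$. The form $\rho$ vanishes on its image, so

$$\iota(g)^T(A+E)\,\iota(g')=\frac2\delta\,g^T(A_0+\delta E)g'.$$

Taking nonempty preimages under $\iota$ turns a cover certified for $A+E$ into one certified for $A_0+\delta E$. Proposition 5.2 gives $\operatorname{cov}(A+E)\ge2^r=2^{n^c}$ with $c=1/C_3$. □

## 6 Conclusion

With the test $\mathcal S^++\mathcal N$, choosing the partition is a hard problem in its own right. This remains so when the matrix is known to be strictly copositive and the tests are allowed a tolerance. In our solvable instances a single hidden linear form gives a short run. In the unsolvable ones, no choice of convex pieces gives a short certificate. Unless P = NP, no efficient refinement strategy can therefore stay within a polynomial of the best strategy on all inputs.

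This is a worst-case result, and we have not tried to optimize the constant $c$, which is small. The proof does not settle the corresponding question for the cheaper cones $\mathcal N$ and $\mathcal H$ of [18], for midpoint bisection alone, or for the special matrices that arise from the maximum clique problem.
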